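# A Single-Exponential Approximation Scheme for Well-Conditioned Quadratic Programs with Cardinality and Minimum Threshold Constraints

Claude

*Autonomous unpublished manuscript*

We study convex quadratic programs in $n$ semi-continuous variables, of which at most $K$ may be nonzero. A diagonal decomposition of the Hessian leaves a nonseparable remainder, which the perspective reformulation does not strengthen. We give a deterministic algorithm whose error is $\varepsilon$ times the norm of this remainder times the squared search radius. For a fixed number of linear constraints, met up to a fixed tolerance, it solves $\varepsilon^{-O(K)}n^{1+o(1)}$ small convex programs, whereas enumeration solves $\binom nK$. The Hessian may be dense, and the cardinality and threshold constraints hold exactly. Consequently, subset selection with condition number $\kappa$ can be solved to relative error $\varepsilon$ in time $(\kappa/\varepsilon)^{O(K)}$ times a polynomial of fixed degree. The same holds for mean-variance portfolio selection with a fixed number of bounded factors and a residual covariance of condition number $\kappa$, with a fixed tolerance on budget and return. Polynomial dependence on $1/\varepsilon$ is impossible unless FPT = W[1].

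*Key words:* Cardinality constraint; semi-continuous variables; diagonal decomposition; parameterized approximation scheme; portfolio selection; subset selection

---

# 1. Introduction

## 1.1. Problem and background

The problem studied in this paper is

$$
\begin{aligned}
\text{(P)}\qquad \min\ & q(x):=x^TQx+c^Tx\\
\text{s.t. }& Ax\le b, &&(1)\\
& |\mathrm{supp}(x)|\le K, &&(2)\\
& x_i\in\{0\}\cup I_i,\quad i=1,\dots,n. &&(3)
\end{aligned}
$$

Here $Q$ is positive semidefinite, $A$ has rows $a_1^T,\dots,a_m^T$, each $I_i$ is a closed interval, and the data are rational. The choice $I_i=[\alpha_i,u_i]$ with $\alpha_i>0$ gives the buy-in thresholds of portfolio selection. The choices $I_i=\Re$ and $I_i=\Re_+$ give subset selection in regression and its nonnegative variant. The problem is NP-hard (Natarajan (1995); Bienstock (1996)).

Exact methods commonly start from a decomposition $Q=\mathrm{diag}(d)+R$ with $d\ge0$ and $R\succeq0$. Frangioni and Gentile (2006, 2007) replace the diagonal part by its perspective. Zheng, Sun and Li (2014) compute the $d$ with the best continuous bound by semidefinite programming, and they identify this bound with a Lagrangian decomposition bound. The bound is exact when $R=0$ and (1) is absent. In general the remaining gap is closed by branching, for which the evident worst-case estimate is the number of supports.

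Algorithms with guarantees fall mainly into three groups.

The first group runs in polynomial time and loses a factor that depends on the condition number $\kappa$. Das and Kempe (2011) lose such a factor in the objective, and Axiotis and Sviridenko (2021) use $O(\kappa K)$ nonzeros. Lin, Mirrokni and Woodruff (2026) show, under a small-set expansion hypothesis, that no smaller power of $\kappa$ suffices in the latter result.

The second group achieves arbitrary accuracy but needs structure such as small bandwidth, block form or small treewidth (Das and Kempe (2008); Del Pia, Dey and Weismantel (2020); Bienstock and Chen (2024)).

The third group allows arbitrary matrices and arbitrary accuracy, but the degree in $n$ grows with $K$. It is $K-O(1)$ in Har-Peled, Indyk and Mahabadi (2018) and in Cardinal and Ooms (2020). It is close to $K/2$ in Price, Silwal and Zhou (2022), for additive error when an exact fit exists.

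## 1.2. Research motivation and main contributions

In the experiments of Zheng, Sun and Li (2014), $K$ is at most 20 and $n$ reaches several hundred. Their matrices are dense, and their random portfolio instances are easiest when the diagonal dominates. This raises a question that no choice of $d$ answers: how much search is needed to close the gap left by $R$?

We measure the remainder by

$$
\beta(H):=\max\{\|Q_{T,S}\| : S\cap T=\emptyset,\ |S|\le H,\ |T|\le H\}.
$$

Subtracting a diagonal matrix does not change these blocks. Therefore

$$
\beta(H)\le\tfrac12\|Q-\mathrm{diag}(d)\|\quad\text{whenever }Q\succeq \mathrm{diag}(d).
$$

For the same reason,

$$
\beta(H)\le\tfrac12(\Lambda-\lambda) \tag{4}
$$

if all principal submatrices of order at most $2H$ have their eigenvalues in $[\lambda,\Lambda]$.

Our main result, Theorem 1, optimizes over a ball of radius $\rho$ around any $K$-sparse point, with additive error $\varepsilon\beta(H)\rho^2$ for $H=O(K^2/\varepsilon^2)$. It meets (2) and (3) exactly and (1) up to a tolerance. For fixed $m$ and fixed tolerance, it solves

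$$
\varepsilon^{-O(K)}\,n^{1+o(1)}
$$

convex quadratic programs in at most $2K$ variables. Neither $n$ nor $K$ appears in the base of the exponential.

For well-conditioned subset selection, and for the factor models of Section 4.1, this yields relative error $\varepsilon$. With the conditioning and the accuracy fixed, the running time is polynomial for $K=O(\log n)$. For every $K=o(n)$ it is $\binom nK^{o(1)}$ times a polynomial. We know of no earlier approximation scheme for these problems that allows arbitrary well-conditioned matrices and has degree in $n$ independent of $K$.

The proof uses color-coding (Alon, Yuster and Zwick (1995)), random separation (Cai, Chan and Chan (2006)) and the halving recursion of Chen et al. (2009). These tools are designed for sparse interactions. Deleting the negligible entries of $Q$ leaves a graph of degree about $(K/\varepsilon)^2$, so searching that graph would put $K$ in the base.

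The new ingredient is Lemma 2. It splits any sparse vector into three weakly interacting parts. Two of them have at most half the size, and the third belongs to a short explicit list. The list is built from large gradient entries, as in greedy pursuit (Needell and Tropp (2009)). Its analysis uses a stopping rule in the style of region growing (Leighton and Rao (1999)).

## 1.3. Outline of the paper

Section 2 proves the splitting lemma. Section 3 presents the algorithm and the main theorem. Section 4 treats portfolio selection and subset selection and proves two limits on improvement. Section 5 concludes.

*Notation*: We write $\|\cdot\|$ for the Euclidean and spectral norms, $e$ for the all-one vector, and $[n]=\{1,\dots,n\}$. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. Logarithms have base 2. Constants in $O(\cdot)$ are absolute unless some parameters are declared fixed.

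# 2. Splitting a Sparse Vector into Weakly Interacting Parts

We first work with a colored form of the problem, to which (P) is reduced in Section 3.

Fix disjoint classes $V_1,\dots,V_{k_0}\subseteq[n]$ and numbers $\sigma_1,\dots,\sigma_{k_0}>0$. An index $i\in V_j$ has *color* $j$ and carries a compact interval $J_i\subseteq[-\sigma_j,\sigma_j]$. Fix an integer $N\ge3k_0$, and put

$$
H=N^2,\qquad \beta=\beta(H).
$$

Let $C$ be a set of colors.

- A *partial transversal* of $C$ is a set of indices with distinct colors, all in $C$. It is a *transversal* if every color of $C$ occurs.
- A *selection* of $C$ is a vector $x$ together with a transversal $S$, such that $x_i\in J_i$ for $i\in S$ and $x_i=0$ otherwise. We call $S$ its *index set*.

Put $\sigma_C^2=\sum_{j\in C}\sigma_j^2$, so that every selection of $C$ has norm at most $\sigma_C$. For a partial transversal $B$, define $\sigma_B$ in the same way from the colors of $B$.

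Suppose that $x$ is supported in a set $B$ with $|B|\le k_0$. *Rank* the indices outside $B$ by decreasing $|(Qx)_i|$, breaking ties by index. Let $f(x,B)$ agree with $Qx$ on the first $H$ ranked indices, or on all of them if there are fewer, and let it be zero elsewhere.

**Lemma 1** *The vector $f=f(x,B)$ satisfies $\|f\|\le\beta\|x\|$. For every set $T$ disjoint from $B$,*

$$
\|(Qx)_T\|\le\|f_T\|+\frac{\sqrt{|T|}}{N}\,\beta\|x\|.
$$

Proof. The first inequality follows from the definition of $\beta$. Any entry ranked after the first $H$ has absolute value at most $\|f\|/\sqrt H$, which gives the second. □

We now define the list. Let $k=|C|\ge1$ and $\delta=k/N$.

A *pattern* is a vector $z\in\Re^C$ in which each $z_j$ is an integer multiple of $\delta\sigma_j$ with $|z_j|\le\sigma_j$. For a partial transversal $B$, let $z[B]\in\Re^n$ have entry $z_j$ at the index of $B$ with color $j$, and zeros elsewhere.

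Fix a pattern $z$. A *growth step* from a partial transversal $B$ of size $t$ is the following operation:

> Rank the indices outside $B$ using the vector $z[B]$. Choose $s\in\{1,\dots,t\}$. Add to $B$ any $s$ of the first $\lfloor sH/t^2\rfloor$ ranked indices, provided the result is a partial transversal of $C$.

Let $\mathcal L(C)$ consist of all sets obtained, for some pattern, from a one-element partial transversal by zero or more growth steps.

**Lemma 2** *The list $\mathcal L(C)$ has at most $n\delta^{-O(k)}$ members and can be generated with that many rankings. Moreover, let $x$ be any selection of $C$, with index set $S$. Then $S$ has a partition into $U$, $M$ and $W$ such that $M\in\mathcal L(C)$, $|U|\le k/2$, $|W|\le k/2$, and*

$$
\|(Qx_U)_M\|\le5\delta\beta\sigma_C,\qquad \|(Qx_{U\cup M})_W\|\le5\delta\beta\sigma_C. \tag{5}
$$

Proof. *Size of the list.* There are at most $(2/\delta+1)^k$ patterns, $n$ starting indices and $2^k$ sequences of set sizes. Since $s\le t$, the number of choices in a step from size $t$ to size $t+s$ is at most

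$$
\binom{\lfloor sH/t^2\rfloor}{s}\le\Big(\frac{3H}{t^2}\Big)^s\le\prod_{l=t+1}^{t+s}\frac{12H}{l^2}.
$$

Each factor $12H/l^2$ with $l\le k$ exceeds 1. A fixed sequence of sizes therefore allows at most

$$
\frac{(12H)^k}{(k!)^2}\le\Big(\frac{108H}{k^2}\Big)^k=\Big(\frac{108}{\delta^2}\Big)^k
$$

choices. As $\delta\le1/3$, the first assertion follows.

*Growing inside $S$.* Round the entries of $x$ toward zero to obtain a pattern $z$. Then $\|x-z[S]\|\le\delta\sigma_C$. For $B\subseteq S$, define

$$
\omega(B)=\frac{|B|}{k}+\frac{\sigma_B^2}{\sigma_C^2}.
$$

The weight $\omega$ is additive, and $\omega(S)=2$.

Let $\emptyset\ne B\subseteq S'\subseteq S$, and put $t=|B|$, $P=S'\setminus B$ and $f=f(z[B],B)$. Call $B$ *closed in* $S'$ if

$$
\|f_P\|\le\delta\beta\sigma_C\,\omega(B). \tag{6}
$$

We claim that if $B$ is not closed in $S'$, then some growth step from $B$ adds only indices of $P$.

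Lemma 1 gives $\|f\|^2\le\beta^2\sigma_B^2\le\beta^2\sigma_C^2\omega(B)$. If (6) fails, it follows that

$$
\|f_P\|^2>\delta^2\omega(B)\|f\|^2\ge\frac{kt}{H}\|f\|^2. \tag{7}
$$

Let $w_1\ge w_2\ge\cdots$ be the squared entries of $f$ in ranked order, followed by zeros. Let $p_r$ be the number of elements of $P$ among the first $r$ ranked indices. Summation by parts gives

$$
\|f_P\|^2=\sum_r(w_r-w_{r+1})\,p_r,\qquad \|f\|^2=\sum_r(w_r-w_{r+1})\,r.
$$

By (7), some $r\ge1$ satisfies $p_r>rkt/H$. Set $s=\min\{p_r,t\}\ge1$. Both $p_r$ and $t$ are at most $k$, so $p_r/k\le s/t$. Hence

$$
r<\frac{p_rH}{kt}\le\frac{sH}{t^2}.
$$

Thus $P$ has at least $s$ elements among the first $\lfloor sH/t^2\rfloor$ ranked indices. This proves the claim.

*The partition.* Put $S_1=S$. While $S_j\ne\emptyset$, start at any index of $S_j$ and apply the claim until a set $B_j$ closed in $S_j$ is reached. Then put $S_{j+1}=S_j\setminus B_j$. The sets $B_j$ partition $S$, and each belongs to $\mathcal L(C)$.

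Since $\omega(B_j)\ge1/k$, we have $\|z[B_j]\|\le\sigma_C\sqrt{\omega(B_j)}\le\sqrt k\,\sigma_C\,\omega(B_j)$. Lemma 1 and (6) now give

$$
\|(Qz[B_j])_{S_{j+1}}\|\le2\delta\beta\sigma_C\,\omega(B_j).
$$

Let $P_j=B_1\cup\dots\cup B_j$, with $P_0=\emptyset$. For $l\le j$ we have $S\setminus P_j\subseteq S_{l+1}$. Summing over $l\le j$ and adding the rounding error yields

$$
\|(Qx_{P_j})_{S\setminus P_j}\|\le2\delta\beta\sigma_C\,\omega(P_j)+\beta\|x-z[S]\|\le5\delta\beta\sigma_C. \tag{8}
$$

Take the first $j$ with $|P_j|\ge k/2$, and set $U=P_{j-1}$, $M=B_j$ and $W=S\setminus P_j$. Applying (8) to $j-1$ and to $j$ gives (5). □

Inequality (5) concerns the parts of one selection. The algorithm will replace these parts by others, which must also interact weakly with the rest. The next lemma makes this possible. It is a weighted form of random separation, derandomized by universal hashing (Carter and Wegman (1979)).

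**Lemma 3** *Let $1\le k\le k_0$, $\delta=k/N$ and $\ell=\lceil\log(n+1)\rceil$. One can construct a family $\mathcal Z_k$ of at most $\delta^{-O(k)}\ell^2$ subsets of $[n]$, in time $\delta^{-O(k)}n^{O(1)}$, with the following property. For every $f\in\Re^n$ and every $P\subseteq[n]$ with $|P|\le k$, some $Z\in\mathcal Z_k$ satisfies*

$$
P\subseteq Z,\qquad \|f_{Z\setminus P}\|\le\delta\|f\|.
$$

Proof. Let $r$ be the power of two with $2k/\delta^2\le r<4k/\delta^2$. Let $\mathbb F$ be a field of characteristic two with $r\ell\le|\mathbb F|<2r\ell$. Fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F\to\mathbb F_2^{\log r}$. Let $g_i$ be the polynomial whose coefficients are the binary digits of $i$. For $a,a'\in\mathbb F$, define $h(i)=\pi(a'g_i(a))$.

Let $\mathcal Z_k$ consist of all sets $h^{-1}(Y)$ with $|Y|\le k$. Its size is at most $(2r\ell)^2(3r/k)^k=\delta^{-O(k)}\ell^2$.

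Choose $a$ and $a'$ uniformly and independently. For $i\ne j$, the probability that $h(i)=h(j)$ is at most $\ell/|\mathbb F|+1/r\le2/r$. So each index outside $P$ lies in $Z=h^{-1}(h(P))$ with probability at most $2k/r\le\delta^2$. The expectation of $\|f_{Z\setminus P}\|^2$ is therefore at most $\delta^2\|f\|^2$. □

# 3. The Approximation Scheme

We keep the setting of Section 2 and write $q_c(x)=x^TQx+c^Tx$. Fixing one part of a solution changes only the linear term for the other part:

$$
q_c(x+y)=q_c(y)+q_{c+2Qy}(x). \tag{9}
$$

To handle (1), fix $\xi>0$ and a finite set $\Gamma\subset\Re^m$ with the following property. For every selection $x$ of every color set, some $b'\in\Gamma$ satisfies

$$
Ax\le b'\le Ax+\xi e. \tag{10}
$$

When $m=0$, the set $\Gamma$ has one element. A *selection of $(C,Z)$* is a selection of $C$ whose index set lies in $Z$.

**Procedure** $\mathrm{SOLVE}(C,Z,c,b)$. If $C=\emptyset$, return $0$ when $b\ge0$, and fail otherwise. If $k=|C|\ge1$, consider every combination of

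- a partition of $C$ into $C_U,C_M,C_W$ with $|C_U|,|C_W|\le k/2$ and $C_M\ne\emptyset$;
- sets $Z_M,Z_W\in\mathcal Z_k$;
- vectors $b^M,b^W\in\Gamma$, with $b^U:=b-b^M-b^W+2\xi e$.

For each combination, carry out the following steps. Discard the combination if a step fails.

1. Compute $x^W=\mathrm{SOLVE}(C_W,\,Z\cap Z_W,\,c,\,b^W)$.
2. Let $x^M$ minimize $q_{c+2Qx^W}(x)$ over the selections $x$ of $(C_M,Z\cap Z_M)$ that satisfy $Ax\le b^M$ and have their index set in $\mathcal L(C)$.
3. Compute $x^U=\mathrm{SOLVE}(C_U,\,Z,\,c+2Q(x^W+x^M),\,b^U)$.

Return the sum $x^U+x^M+x^W$ with the smallest value of $q_c$. Fail if every combination was discarded.

Step 2 solves at most one convex quadratic program for each member of $\mathcal L(C)$. Only the best solution is passed to Step 3. For this reason, the factor $n$ in the size of the list is not multiplied across the levels of the recursion.

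**Proposition 1** *Let $k=|C|$. Any output $x$ of $\mathrm{SOLVE}(C,Z,c,b)$ is a selection of $(C,Z)$ with $Ax\le b+2k\xi e$. If $x^*$ is a selection of $(C,Z)$ with $Ax^*\le b$, then the procedure does not fail, and*

$$
q_c(x)\le q_c(x^*)+E(C),\qquad\text{where } E(C):=112\,\frac{|C|}{N}\,\beta\sigma_C^2.
$$

Proof. We use induction on $k$. The case $k=0$ is immediate.

The three parts have disjoint colors, so their sum is a selection of $(C,Z)$. It exceeds each right-hand side by at most $2\xi(1+|C_U|+|C_W|)\le2k\xi$. This proves the first assertion.

For the second, put $\delta=k/N$ and $\theta=\delta\beta\sigma_C^2$. We exhibit one good combination.

Apply Lemma 2 to $x^*$, and let $C_U,C_M,C_W$ be the colors of $U,M,W$. Choose $b^M$ and $b^W$ by applying (10) to $x^*_M$ and $x^*_W$. Then $Ax_U^*\le b^U$.

Choose $Z_W$ by Lemma 3, with $P=W$ and $f=f(x^*_{U\cup M},U\cup M)$. Let $y$ be any selection of $(C_W,Z\cap Z_W)$, with index set $T$. The colors force $T$ to be disjoint from $U\cup M$. By Lemma 1, Lemma 3 and (5),

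$$
\|(Qx^*_{U\cup M})_T\|\le\|f_W\|+\|f_{Z_W\setminus W}\|+\frac{\sqrt k}{N}\beta\sigma_C\le7\delta\beta\sigma_C.
$$

Since $\|y\|\le\sigma_C$, we obtain

$$
|y^TQx^*_{U\cup M}|\le7\theta\quad\text{for every selection $y$ of }(C_W,Z\cap Z_W). \tag{11}
$$

Choose $Z_M$ in the same way, with $P=M$ and $f=f(x_U^*,U)$. Then

$$
|y^TQx_U^*|\le7\theta\quad\text{for every selection $y$ of }(C_M,Z\cap Z_M). \tag{12}
$$

We now replace the three parts of $x^*$ one at a time.

The vector $x^*_W$ is feasible for the call in Step 1. By induction that call succeeds, and $q_c(x^W)\le q_c(x_W^*)+E(C_W)$. Applying (11) to both $x^W$ and $x_W^*$ gives

$$
q_c(x_U^*+x_M^*+x^W)\le q_c(x^*)+E(C_W)+28\theta. \tag{13}
$$

The vector $x_M^*$ is a candidate in Step 2, because $M\in\mathcal L(C)$. By (9), $q_c(x^M+x^W)\le q_c(x_M^*+x^W)$. Applying (12) to both $x^M$ and $x_M^*$ gives

$$
q_c(x_U^*+x^M+x^W)\le q_c(x_U^*+x_M^*+x^W)+28\theta. \tag{14}
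$$

The vector $x_U^*$ is feasible for the call in Step 3. Induction and (9) give

$$
q_c(x^U+x^M+x^W)\le q_c(x_U^*+x^M+x^W)+E(C_U). \tag{15}
$$

Finally, $|C_U|,|C_W|\le k/2$ and $\sigma_{C_U}^2+\sigma_{C_W}^2\le\sigma_C^2$, so $E(C_U)+E(C_W)\le56\theta$. Adding (13)–(15) bounds the total error by $112\theta=E(C)$. □

We can now state the main result.

**Theorem 1** *Let an instance of* (P) *be given, together with a rational vector $x^0$ having at most $K$ nonzeros and rational numbers $\rho>0$ and $\varepsilon,\zeta\in(0,1/2]$. Put $N=\lceil900K/\varepsilon\rceil$ and $\beta=\beta(N^2)$. There is a deterministic algorithm, which does not need to know $\beta$, with the following properties.*

(a) *Any output $x$ satisfies (2), (3) and*
$$
a_l^Tx\le b_l+\zeta\rho\|a_l\|_\infty,\qquad l=1,\dots,m.
$$

(b) *If $x^*$ is feasible for* (P) *and $\|x^*-x^0\|\le\rho$, then there is an output, and*
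$$
q(x)\le q(x^*)+\varepsilon\beta\rho^2.
$$

(c) *The algorithm solves at most*
$$
\varepsilon^{-O(K)}\,(K/\zeta)^{O(m\log2K)}\,n^{1+o(1)}
$$
*convex quadratic programs, each in at most $2K$ variables. Its running time is at most this bound times a polynomial of fixed degree in the input length.*

Proof. Check and remove the zero rows of $A$. Scale the other rows so that $\|a_l\|_\infty=1$.

*The colored instances.* We use the following result of Naor, Schulman and Srinivasan (1995). In time $2^{O(s)}n^{O(1)}$ one can construct $2^{O(s)}\log n$ colorings of $[n]$ with $s$ colors, such that every $s$-element set receives distinct colors under one of them.

Let $T_0=\mathrm{supp}(x^0)$. Enumerate all $P_0\subseteq T_0$, all $s$ with $0\le s\le K-|P_0|$, and all of these colorings, restricted to $[n]\setminus T_0$. When $s=0$, no index outside $T_0$ is used. Give each index of $T_0$ a new color of its own. This produces $k_0=s+|T_0|\le2K$ colors.

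If $k_0\ge1$, also enumerate all vectors $\sigma$ with $\|\sigma\|\le2\rho$ whose entries are positive integer multiples of $\rho/\lceil\sqrt{k_0}\rceil$. By the Cauchy–Schwarz inequality, these integers sum to at most $4k_0$. So there are at most $16^{k_0}$ such vectors.

The variable of the colored instance is $w=x-x^0$. For an index $i$ of color $j$, put

$$
J_i=[-\sigma_j,\sigma_j]\cap
\begin{cases}
\{-x_i^0\},& i\in T_0\setminus P_0,\\
I_i-x_i^0,&\text{otherwise.}
\end{cases}
$$

Remove $i$ from its class if $J_i$ is empty.

Every selection has $\|w\|_1\le2\rho\sqrt{2K}\le4K\rho$. Put $\xi=\zeta\rho/(4K)$. Let $\Gamma$ consist of the vectors whose entries are multiples of $\xi$ in $[-4K\rho,\,4K\rho+\xi]$. Then (10) holds, and $|\Gamma|=(K/\zeta)^{O(m)}$.

For each colored instance, call

$$
\mathrm{SOLVE}\big([k_0],\,[n],\,c+2Qx^0,\,b-Ax^0\big).
$$

Among the returned vectors $w$, output the point $x=x^0+w$ with the smallest value of $q$.

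*Proof of (a).* The intervals $J_i$ enforce (3). The support of $x$ has at most $|P_0|+s\le K$ elements. By Proposition 1, each row is violated by at most $2k_0\xi\le\zeta\rho$.

*Proof of (b).* Put $w^*=x^*-x^0$. Take $P_0=\mathrm{supp}(x^*)\cap T_0$ and $s=|\mathrm{supp}(x^*)\setminus T_0|$, with a coloring that is injective on $\mathrm{supp}(x^*)\setminus T_0$. Let $\sigma_j$ be the smallest allowed multiple that bounds the absolute value of the corresponding entry of $w^*$. Then $\|\sigma\|\le\|w^*\|+\rho\le2\rho$, so this instance is enumerated.

The vector $w^*$ is a feasible selection in this instance. Proposition 1 and (9) give

$$
q(x)-q(x^*)\le112\cdot\frac{2K}{N}\cdot\beta\cdot4\rho^2\le\varepsilon\beta\rho^2.
$$

*Proof of (c).* By Lemma 3, a call with $k$ colors tries at most $(N/k)^{O(k)}\ell^4|\Gamma|^2$ combinations. Each combination makes at most two recursive calls. By Lemma 2, it also solves at most $n(N/k)^{O(k)}$ convex programs.

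At depth $j$ we have $k\le2K/2^j$, so there are at most $1+\log2K$ nontrivial levels. The function $k\log(N/k)$ increases on $(0,N/3]$, and

$$
\sum_{j\ge0}\frac{2K}{2^j}\log\frac{2^jN}{2K}=O\big(K\log(1/\varepsilon)\big).
$$

Each colored instance therefore needs at most

$$
n\,\varepsilon^{-O(K)}\big(\ell^4|\Gamma|^2\big)^{1+\log2K}
$$

convex programs. The same bound covers the number of calls and rankings. There are $2^{O(K)}\ell$ colored instances. The inequality $2ab\le a^2+b^2$ gives

$$
\ell^{O(\log2K)}\le2^{O(\log^22K)}\,2^{O(\log^2\ell)}\le 2^{O(K)}n^{o(1)},
$$

and the count in (c) follows.

It remains to bound the sizes of the numbers. A rational convex quadratic program can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan (1980)). After fixing a complementarity pattern, we may take a vertex solution of its linear optimality conditions. The coefficient matrix of these conditions depends only on $Q$ and $A$. The linear term and the bounds appear only on the right-hand side.

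By Cramer's rule, each solve adds polynomially many bits to a common denominator. Every linear term in the recursion is obtained from the original data by a chain of at most $2K$ such solves, and all solutions have norm at most $2\rho$. Hence all numbers have polynomial length. □

**Remark 1** Proposition 1 also applies to sparse principal components. Let $\Sigma\succeq0$, and let $x^*$ maximize $x^T\Sigma x$ over $K$-sparse unit vectors. Rounding its entries toward zero to multiples of $\varepsilon/\lceil\sqrt K\rceil$ loses at most $2\varepsilon\|\Sigma\|$. Enumerate the $\varepsilon^{-O(K)}$ possible lists of nonzero rounded values, together with the colorings. Use these values as one-point intervals, with $\sigma_j$ their absolute values and $Q=\mathrm{tr}(\Sigma)I-\Sigma$. All selections of the full color set then have the same norm, at most 1. After normalization, the best output has additive error at most $3\varepsilon\|\Sigma\|$. The running time is $\varepsilon^{-O(K)}$ times a polynomial.

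# 4. Applications and Limits

We now derive relative error bounds for the two problem classes tested by Zheng, Sun and Li (2014). Throughout, $\varepsilon,\zeta\in(0,1/2]$, the bounds $\kappa,\gamma\ge1$ are given, and "poly" denotes a polynomial of fixed degree in the input length.

## 4.1. Portfolio selection problems

With $0\le\alpha_i\le u_i$, consider

$$
\begin{aligned}
\text{(MV)}\qquad\min\ &x^TQx\\
\text{s.t. }&e^Tx=1,\quad \mu^Tx\ge\mu_0,\\
&|\mathrm{supp}(x)|\le K,\quad x_i\in\{0\}\cup[\alpha_i,u_i],\quad i=1,\dots,n.
\end{aligned}
$$

Common factors give a covariance matrix a few eigenvalues that grow with $n$. We therefore assume an approximate factor structure in the sense of Chamberlain and Rothschild (1983):

$$
Q=FF^T+Q_0,\qquad F\in\Re^{n\times r},\qquad \lambda I\preceq Q_0\preceq\kappa\lambda I,\qquad |F_{ij}|\le\gamma\sqrt\lambda, \tag{16}
$$

where $\lambda>0$ and $r\ge1$. The residual covariance $Q_0$ may be dense, and $F=0$ is allowed.

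**Theorem 2** *Suppose that* (MV) *is feasible, with optimal value $v$, and that a decomposition (16) is given. In time*

$$
(\kappa/\varepsilon)^{O(K)}\Big(\frac{r\gamma K}{\varepsilon\zeta}\Big)^{O(r\log2K)}\mathrm{poly},
$$

*one can find $x$ that satisfies the cardinality and threshold constraints and*

$$
x^TQx\le(1+\varepsilon)v,\qquad |e^Tx-1|\le\zeta,\qquad \mu^Tx\ge\mu_0-\zeta\|\mu\|_\infty.
$$

*For fixed $r$, $\gamma$ and $\zeta$, the running time is $(\kappa/\varepsilon)^{O(K)}\mathrm{poly}$.*

Proof. Let $x^*$ be optimal, and put $\varphi=\max_{i,j}|F_{ij}|$. Then

$$
K^{-1/2}\le\|x^*\|\le1,\qquad v\ge\lambda\|x^*\|^2\ge\lambda/K,\qquad \|F^Tx^*\|_\infty\le\varphi.
$$

Put $\tau=\min\{\zeta,\ \varepsilon/(18r\gamma K)\}$. Enumerate $\rho=2^{-j}$ for $0\le j\le\lceil\log K\rceil$. Also enumerate all $t\in[-\varphi,\varphi]^r$ whose entries are multiples of $\tau\varphi$.

For each pair $(\rho,t)$, add the $2r$ inequalities $\|F^Tx-t\|_\infty\le\tau\varphi$ to (MV). Apply Theorem 1 with objective $x^TQ_0x$, center $0$, accuracy $\varepsilon/(4\kappa)$ and tolerance $\tau$. Return the output of least variance $x^TQx$. Parts (a) and (c) of Theorem 1 give the constraint bounds and the running time.

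One of the pairs satisfies $\|x^*\|\le\rho\le2\|x^*\|$ and $\|F^Tx^*-t\|_\infty\le\tau\varphi$. Let $x$ be its output. By (4) and Theorem 1(b),

$$
x^TQ_0x-(x^*)^TQ_0x^*\le\frac{\varepsilon}{4\kappa}\cdot\frac{\kappa\lambda}{2}\cdot4\|x^*\|^2\le\frac{\varepsilon v}{2}.
$$

By Theorem 1(a),

$$
\|F^T(x-x^*)\|\le3\sqrt r\,\tau\varphi\le\varepsilon\sqrt v/6.
$$

Since $\|F^Tx^*\|\le\sqrt v$, it follows that

$$
\|F^Tx\|^2-\|F^Tx^*\|^2\le\Big(\frac\varepsilon3+\frac{\varepsilon^2}{36}\Big)v\le\frac{\varepsilon v}2.
$$

Adding the two estimates proves the theorem. □

In particular, $x^TQx/(1+\varepsilon)$ is a valid lower bound for (MV).

Some tolerance on the budget is necessary. When $\alpha_i=u_i$, exact feasibility is subset sum with at most $K$ summands, which is W[1]-hard (Downey and Fellows (1995)).

## 4.2. Subset selection problems

Let $G$ be a design matrix with $n$ columns, let $g$ be a response vector, and put $\phi(x)=\|Gx-g\|^2$. Consider

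$$
\text{(SSP)}\qquad\min\{\phi(x):|\mathrm{supp}(x)|\le K\},
$$

and its variant (SSP$^+$), in which $x\ge0$. Let $v$ be the optimal value. Accuracy can be measured against the residual $v$ or against the explained sum of squares $\|g\|^2-v$. The next theorem covers both.

**Theorem 3** *There is an absolute constant $c_0$ such that the following holds. Suppose that, for some $\lambda>0$,*

$$
\lambda\|x\|^2\le\|Gx\|^2\le\kappa\lambda\|x\|^2\quad\text{whenever }|\mathrm{supp}(x)|\le c_0(\kappa K/\varepsilon)^2. \tag{17}
$$

*Then, for either* (SSP) *or* (SSP$^+$), *one can find in time $(\kappa/\varepsilon)^{O(K)}\mathrm{poly}$ a feasible $x$ with*

$$
\phi(x)\le v+\varepsilon\min\{v,\ \|g\|^2-v\}.
$$

*In particular, this holds whenever $G^TG$ has condition number at most $\kappa$.*

Proof. We apply Theorem 1 with $Q=G^TG$, $m=0$ and accuracy $\varepsilon/(16\kappa)$. Choose $c_0$ so that (17) covers all supports of size $2N^2$. Then $\beta\le\kappa\lambda/2$ by (4).

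Call a point *fitted* if it minimizes $\phi$ over the feasible vectors supported in some set of at most $K$ indices. By (17), each such set has a unique minimizer. Fitted points and their values therefore have polynomial bit length. So there is a polynomial bound $L$ such that all nonzero values, differences of values and distances between fitted points lie in $[2^{-L},2^L]$. An optimal solution $x^*$ is fitted.

Start from $x^{(0)}=0$. Given a fitted point $x^{(t)}$, run Theorem 1 with center $x^{(t)}$ and every radius $2^j$ with $|j|\le L$. Take the best point among $x^{(t)}$ and the outputs, and refit it on its support to obtain $x^{(t+1)}$.

Unless $x^{(t)}=x^*$, one of the radii lies between $\|x^*-x^{(t)}\|$ and twice this distance. In either case, $\Delta_t:=\phi(x^{(t)})-v$ is nonincreasing and satisfies

$$
\Delta_{t+1}\le\frac\varepsilon8\,\lambda\|x^*-x^{(t)}\|^2\le\frac\varepsilon8\,\|G(x^*-x^{(t)})\|^2. \tag{18}
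$$

The feasible set is closed under positive scaling, so optimality gives $\|Gx^*\|^2=\|g\|^2-v$. Thus (18) with $t=0$ yields $\Delta_1\le\varepsilon(\|g\|^2-v)$.

Next, $\|G(x^*-x^{(t)})\|^2\le2v+2\phi(x^{(t)})=4v+2\Delta_t$. Hence (18) gives $\Delta_{t+1}\le\varepsilon v/2+\Delta_t/8$, and so

$$
\Delta_t\le\tfrac47\,\varepsilon v+8^{-t}\Delta_0.
$$

If $v>0$, then $v\ge2^{-L}$, and $\Delta_t\le\varepsilon v$ after $O(L+\log(1/\varepsilon))$ rounds. If $v=0$, then after $O(L)$ rounds $\Delta_t<2^{-L}$, which forces $\Delta_t=0$. □

Theorem 3 makes no assumption on the response. Condition (17) also permits designs with fewer rows than columns. The Gaussian designs with $2n$ rows used by Zheng, Sun and Li (2014) have bounded condition number with high probability, so the theorem covers them.

## 4.3. Limits on improvement

The first limit concerns the exponent of $1/\varepsilon$.

**Proposition 2** *Suppose that the guarantee of Theorem 1, for $m=0$ and $\frac12I\preceq Q\preceq\frac32I$, can be achieved in time $h_0(K)\,\varepsilon^{-h(K)}\mathrm{poly}$, with $h_0$ and $h$ computable. Then a $K$-clique in an $n$-vertex graph can be detected in time $h_1(K)\,n^{h(K)+O(1)}$ for some computable $h_1$. In particular, $h$ cannot be bounded unless* FPT = W[1].

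Proof. Let $K\ge2$, and let $X$ be the adjacency matrix of the graph. Take $Q=I-X/(2n)$, $c=-2e$ and $I_i=\Re$. The minimum over vectors supported in $S$ is

$$
-e^TQ_{S,S}^{-1}e=-\sum_{j\ge0}(2n)^{-j}\,e^T(X_{S,S})^je.
$$

The numbers $e^T(X_{S,S})^je$ count walks in the induced subgraph. Among $K$-element sets, each count is largest for a clique, which has value $v_K=-K/(1-(K-1)/(2n))$. A missing edge removes two walks of length one. So the optimum is $v_K$ if there is a $K$-clique, and it is at least $v_K+1/n$ otherwise.

An optimal solution has norm at most $2K$, and $\beta\le1/2$. With center $0$, $\rho=2K$ and $\varepsilon=1/(4nK^2)$, the error is at most $1/(2n)$. This distinguishes the two cases. The last assertion follows because clique detection is W[1]-complete (Downey and Fellows (1995)). □

The second limit shows that good conditioning alone does not give such a scheme. The quadratic form of the objective is needed.

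**Proposition 3** *Let $n\ge2K$. Consider minimization over $K$-sparse vectors of $1$-strongly convex functions with $\frac52$-Lipschitz gradient and value $0$ at the origin. A deterministic method that uses only function values and gradients, and always achieves relative error $1/40$, needs at least $(n/(24K))^{K/2}-1$ queries.*

Proof. Put $r=\sqrt K/2$. For $|S|=K$, define

$$
\psi_S(x)=\|x\|^2-2e^Tx-\frac{\max\{r^2-\|x-e_S\|^2,\,0\}^2}{8r^2}.
$$

The subtracted fraction is continuously differentiable, and its second directional derivatives lie in $[-1/2,1]$ wherever they exist. So $\psi_S$ belongs to the stated class.

We have $\psi_S(e_S)=-33K/32$. Every $K$-sparse point outside the open ball of radius $r$ around $e_S$ has value at least $-K$. The method must therefore return a point of this ball.

A $K$-element set shares more than $K/2$ elements with at most $2^K\binom n{\lfloor K/2\rfloor}$ sets of size $K$. Greedy packing thus gives at least

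$$
\frac{\binom nK}{2^K\binom n{\lfloor K/2\rfloor}}\ge\Big(\frac n{24K}\Big)^{K/2}
$$

sets whose balls are pairwise disjoint.

Answer all queries according to $\|x\|^2-2e^Tx$. If the method makes fewer queries than claimed, some ball contains neither a query nor the output. The answers are then consistent with the corresponding $\psi_S$, on which the method fails. □

# 5. Concluding Remarks

We have shown that the error associated with the remainder of a diagonal decomposition can be reduced by any factor $\varepsilon$ at a cost of $\varepsilon^{-O(K)}n^{1+o(1)}$ small convex programs, provided there are a fixed number of linear constraints with a fixed tolerance. This gives approximation schemes for well-conditioned subset selection and for portfolio selection under the factor model (16).

These are worst-case complexity results. The constants are large, and we make no claim that the procedure competes with branch-and-cut in its present form.

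Two questions remain. One is whether the order $K^2$ in the definition of $\beta$ can be reduced to $O(K)$ at fixed accuracy. The other is whether the growth rule of Section 2 can be combined with perspective bounds to give a practical branching rule with a similar guarantee.
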